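# A Nearly Tight Lower Bound for Value-Based Isotropic Direct Search on Quadratics with Polynomial Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider direct-search methods for minimizing $f\colon\mathbb R^n\to\mathbb R$ which create each new point by adding an isotropically distributed vector to an earlier point, and which observe only the $f$-values of their samples. Selection, step-length control, population structure, memory and computation time are unrestricted.

For all constants $C,\varepsilon>0$ and every $1\le\kappa\le n^C$, we give an explicit convex quadratic of condition number at most $\kappa$ that is hard for all these methods. Started in the eigenspace of least curvature, each of them needs more than $n^{1-\varepsilon}\kappa$ samples per halving of the approximation error, with probability $1-n^{-\omega(1)}$. A simple elitist method needs only $O(n\kappa\ln^2(n\kappa))$ samples, so the bound is tight up to a factor $n^{o(1)}$. In particular, no method of this class halves the error on all convex quadratics with $\mathrm{poly}(n)\cdot\kappa^{1-c}$ samples, for any constant $c>0$. The restriction to $f$-values is necessary, since $O(n^2)$ isotropic samples suffice when their coordinates may be read.

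*Key words:* direct search, evolution strategies, black-box complexity, condition number, coupling

## 1. Introduction

When a function $f\colon\mathbb R^n\to\mathbb R$ is accessible only through an oracle, the cost of minimizing it is the number of evaluations. For a linearly convergent method, one asks how many evaluations it takes to halve the distance from the optimum. Near a non-degenerate minimum a smooth function resembles a convex quadratic, so two parameters matter: the dimension $n$ and the condition number $\kappa$.

For direct search with isotropic sampling, the role of $n$ is understood. Jägersküpper (2007) proved that $\Omega(n)$ samples per halving are necessary for a large class of such methods, by embedding the guided search in an oblivious tree of random samples. Teytaud and Gelly (2006) proved bounds of this order for comparison-based methods. These bounds are attained on the sphere function, and they do not grow with $\kappa$.

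Yet ill-conditioning is the main reason why isotropic sampling is replaced in practice, for instance by covariance matrix adaptation (Hansen and Ostermeier, 2001). The rigorous support for this decision concerns particular algorithms or single steps. Jägersküpper (2006) showed that the (1+1) evolution strategy with the 1/5-rule takes $\Theta(n\kappa)$ steps per halving on certain quadratics with two eigenvalues. Morinaga, Fukuchi, Sakuma, and Akimoto (2021) extended the upper bound to more general quadratics, but their lower bound does not grow with $\kappa$. Golovin et al. (2020) gave an elitist isotropic method that needs $n\kappa$ samples up to logarithmic factors. They also showed that, from a certain region, a single isotropic step is unlikely to gain much more than a $1/(n\kappa)$-fraction of the function value. They took this as evidence that such methods cannot be accelerated to the $\sqrt\kappa$-dependence achieved by gradient estimation (Nesterov and Spokoiny, 2017).

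These results leave open whether the factor $\kappa$ is inherent or due to the simplicity of the algorithms. A method may leave the unfavourable region. It may take a long step that worsens $f$, repair the damage with short steps, and judge the long step afterwards. It may nest such phases, in the spirit of hierarchically organized strategies (cf. Arnold and MacLeod, 2006). When $\kappa$ is a large power of $n$, it can also afford very precise statistical measurements of its situation.

We prove that none of this gains more than a factor $n^{o(1)}$ in the worst case, as long as $\kappa$ is polynomial in $n$ and the method sees only the $f$-values of its samples. The hard quadratic has eigenvalues $1,\frac12,\frac14,\dots$, each of multiplicity about $n/\log_2\kappa$. Halving the component of the error in its flattest eigenspace takes $n^{1-o(1)}\kappa$ samples (Theorem 12 and Corollary 13). This holds even if the method knows $f$ and its starting point.

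Like Jägersküpper (2007), we study all paths in the tree of samples. Counting the possible selections is useless for runs much longer than $n$, so we use an induction over time scales instead. Suppose that selection can barely affect some eigenspaces within $t$ steps. We show that a step can then be mirrored in a certain direction without changing any of the $t$ observed values. This forces the effects of selection on consecutive eigenspaces to satisfy a linear recurrence, whose solutions decay at least as fast as the eigenvalues. Hence flatter eigenspaces resist selection for proportionally longer.

## 2. The Framework for the Methods and Functions

A *value-based isotropic method* starts with a finite set of initial points and a *seed*. The seed holds the method's random bits and may hold any information about $f$ and the initial points. Step $v=1,2,\dots$ is as follows.

(i) Choose a *parent* among the initial points and $\boldsymbol y_1,\dots,\boldsymbol y_{v-1}$, and a length $r_v>0$. Both choices are measurable functions of the seed and of $f(\boldsymbol y_1),\dots,f(\boldsymbol y_{v-1})$.

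(ii) Obtain $\boldsymbol y_v$ by adding $r_v\boldsymbol u_v$ to the parent, where $\boldsymbol u_v$ is uniform on the unit sphere and independent of the past.

(iii) Evaluate $f(\boldsymbol y_v)$ exactly.

An isotropic vector is a random length times an independent uniform direction, so all isotropic distributions are covered. The class contains the $(\mu+\lambda)$ and $(\mu,\lambda)$ evolution strategies with isotropic mutations and without recombination, under success rules or self-adaptation. It also contains isotropic simulated annealing, and island or nested versions of these methods. It is a continuous counterpart of the unary unbiased model of Lehre and Witt (2012). It does not contain recombination, line searches or cumulative step-length adaptation.

We will use the following *restart property*: after any fixed number of steps, the rest of a run is again a run of such a method. All existing points become initial points, and the past becomes part of the seed.

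Let $V_0,\dots,V_L$ be mutually orthogonal $m$-dimensional subspaces of $\mathbb R^n$, called *blocks*. Let $\boldsymbol x^{(\ell)}$ be the projection of $\boldsymbol x$ onto $V_\ell$, and let $\boldsymbol x^\perp$ be the component orthogonal to all blocks. We call $a_\ell(\boldsymbol x):=|\boldsymbol x^{(\ell)}|^2$ the *energy* in block $\ell$. A *ladder function* is a function
$$f(\boldsymbol x)=\varphi\Big(\sum_{\ell=0}^L2^{-\ell}a_\ell(\boldsymbol x),\ \boldsymbol x^\perp\Big)\tag{1}$$
with measurable $\varphi$. The choice $\varphi(q,\boldsymbol x^\perp)=q+|\boldsymbol x^\perp|^2$ gives the *ladder quadratic*, which has optimum $\boldsymbol 0$ and condition number $2^L$.

## 3. The Lower Bound

Fix an integer $C\ge1$ and a constant $\varepsilon_1\in(0,1/8]$, and put $\delta:=m^{-\varepsilon_1}$. Throughout, $f$ is a ladder function with $2^L\le m^C$, and every time horizon $t$ is at most $m^{C+1}$.

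Asymptotic statements refer to $m\to\infty$ and are uniform in $n$, $f$, the method and the initial points. The symbol $\tilde O$ hides a factor $(\ln m)^{O(1)}$. Hidden constants may depend on $C$, $\varepsilon_1$ and the integer constants $D,J$ introduced below. An event holds *with very high probability* (w.v.h.p.) if it fails with probability $m^{-\omega(1)}$. By uniformity, polynomially many such events hold simultaneously w.v.h.p.

Consider a step $\boldsymbol z=r\boldsymbol u$ from a point $\boldsymbol y$ with energies $a_\ell$ to a point with energies $a'_\ell$. Put $\sigma:=r/\sqrt n$ and
$$A_\ell:=a_\ell+m\sigma^2,\qquad \tau_\ell:=\frac{m\sigma^2}{A_\ell},\qquad X_\ell:=\frac{a'_\ell-A_\ell}{A_\ell}.$$
Thus $A_\ell$ is the expected new energy, $\tau_\ell$ is the relative growth caused by sampling, and $X_\ell$ is the fluctuation that selection can exploit. For step $v$ we write $\sigma_v,A_{v,\ell},\tau_{v,\ell},X_{v,\ell}$.

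By concentration on the sphere, w.v.h.p. $|\langle\boldsymbol y^{(\ell)},\boldsymbol z\rangle|\le\sigma\sqrt{a_\ell}\ln m$ and $\big||\boldsymbol z^{(\ell)}|^2-m\sigma^2\big|\le\sigma^2\sqrt m\ln m$. Hence w.v.h.p.
$$|X_\ell|=\tilde O\big(\sqrt{\tau_\ell/m}\big),\tag{2}$$
and then
$$\ln(a'_\ell/a_\ell)=-\ln(1-\tau_\ell)+\ln(1+X_\ell)\ \ge\ \tau_\ell+X_\ell-X_\ell^2.\tag{3}$$
If $a_\ell=0$, the left side is read as $+\infty$.

### Frozen Blocks

A *path* is a sequence of steps in which each step creates the parent of the next. It starts at the parent of its first step and ends at the sample of its last step. The first $t$ steps contain at most $t^2$ paths. The *class* of step $v$ is the number $\beta\in\{2^i:i\in\mathbb Z\}$ with $m\sigma_v^2\in[\beta,2\beta)$.

We allow any filtration $(\mathcal F_v)$ such that the seed and the initial points are $\mathcal F_0$-measurable, and $\boldsymbol u_v$ is $\mathcal F_v$-measurable and independent of $\mathcal F_{v-1}$. A *weight sequence* consists of $\mathcal F_{v-1}$-measurable numbers $h_v\in[-1,1]$ such that all steps with $h_v\ne0$ have the same, possibly random, class. Weights belong to the analysis only, and they may depend on coordinates.

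**Definition 1** *Property $\mathsf F(t,k)$ holds if, for every $k\le\ell\le L$, w.v.h.p.*
$$\Big|\sum_{v\in\Gamma}h_vX_{v,\ell}\Big|\le\delta\quad\text{for all paths }\Gamma\text{ within the first }t\text{ steps},$$
*uniformly over all methods, initial points, filtrations and weight sequences. Here $t$ and $k$ may depend on $m$.*

We then call the blocks $k,\dots,L$ *frozen* for $t$ steps. The next lemma shows that the energy of a frozen block can hardly decrease.

**Lemma 2** *Suppose that $t\le m^{1-3\varepsilon_1}$, or that $\mathsf F(t,k)$ holds and $\ell\ge k$. Then w.v.h.p. every path $\Gamma$ within the first $t$ steps has the following properties.*

*(a) From the start of $\Gamma$ to its end, $\ln a_\ell$ increases by at least $\frac12\sum_{v\in\Gamma}\tau_{v,\ell}-o(1)$.*

*(b) The sum of $\tau_{v,\ell}$ over the steps of $\Gamma$ in any one class is $O(\ln m)$.*

PROOF. We drop the index $\ell$ and assume (2) for all steps.

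(a) By (2), the right side of (3) is at least $\tau/2-\tilde O(1/m)$. This settles the case $t\le m^{1-3\varepsilon_1}$.

In the other case, apply $\mathsf F(t,k)$ to the $t$ weight sequences $h_v=\mathbf 1\{v\ge u\text{ and }v\text{ has the class of }u\}$, where $u\le t$. W.v.h.p., on every path the $X_v$ of any one class then sum to at most $\delta$ in absolute value.

Cut $\Gamma$ into pieces, ending a piece as soon as its $\tau$-sum exceeds $1/2$. The last piece may be incomplete. We show by induction that all initial partial sums of the $X_v$ in a piece are $\tilde O(\delta)$.

Let $\alpha$ be the energy at the start of the piece, and let $v$ be a step of the piece other than its last. The $\tau$-sum up to $v$ is at most $1/2$, and the earlier partial sums are at most $1$ in absolute value. By the identity in (3), $A_w=\Theta(\alpha)$ for all steps $w\le v$ of the piece. Their classes are therefore $O(\alpha)$. Steps of class below $\alpha/t^2$ have $\tau_w=O(t^{-2})$ and contribute $\tilde O(m^{-1/2})$ in total. The other $O(\ln m)$ classes contribute at most $\delta$ each. Finally, the last step of the piece adds $\tilde O(m^{-1/2})$.

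By (2) and (3), a piece thus increases $\ln a$ by at least $(1-o(1))\sum\tau_v-o(1)$. For a complete piece this is at least $\frac12\sum\tau_v$, and (a) follows.

(b) After the first step of class $\beta$ on $\Gamma$, the energy is at least $\beta/2$. Suppose that the subsequent steps of this class have so far accumulated the $\tau$-sum $S$. By (a), the current energy is at least $\beta\exp(S/2)/4$. So the next step of this class has $\tau\le8\exp(-S/2)$. Once $S\ge2\ln t$, all remaining steps add at most $8$. □

If $t\le m^{1-3\varepsilon_1}$, then (2), part (b) and the Cauchy–Schwarz inequality give $\sum_{v\in\Gamma}|h_vX_{v,\ell}|=\tilde O(\sqrt{t/m})\le\delta$. This starts the induction.

**Corollary 3** *$\mathsf F(\lfloor m^{1-3\varepsilon_1}\rfloor,0)$ holds.*

### Coupling Single Steps

A *window* $I$ is a set of $J$ consecutive block indices, where $J$ is a constant. Products, quotients, powers and roots of vectors in $\mathbb R^I$ are taken coordinatewise. With $\lambda:=(2^{-\ell})_{\ell\in I}$, let
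$$\mathcal P_j:=\operatorname{span}\{\lambda,\lambda^2,\dots,\lambda^j\},\qquad\mathcal N_j:=\mathcal P_j^\perp\qquad(1\le j<J),$$
and let $\Pi_j$ be the orthogonal projection onto $\mathcal P_j$.

The *outer component* of a vector is its component orthogonal to the blocks in $I$. The *state* of a point consists of its outer component and its energies $a\in\mathbb R^I$. The state determines the value of $f$, and adding an element of $\mathcal N_1$ to $a$ does not change this value.

Consider a step from a point with energies $a\in(0,\infty)^I$, and condition on the outer component of $\boldsymbol z$. The rest of $\boldsymbol z$ is uniform on a sphere, whose squared radius we write as $Jms^2$. W.v.h.p. $|s/\sigma-1|\le\ln m/\sqrt m$. We assume this below and count its failure among the exceptional events. Put
$$\xi_\ell:=\frac{\langle\boldsymbol y^{(\ell)},\boldsymbol z\rangle}{s\sqrt{a_\ell}},\qquad\eta_\ell:=\frac{|\boldsymbol z^{(\ell)}|^2-ms^2}{s^2\sqrt{2m}}.$$
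The vector $\zeta=(\xi,\eta)$ lies in $\mathcal E:=\{(\xi,\eta):\sum_\ell\eta_\ell=0\}$. Polar coordinates in each block show that its density is
$$\pi(\zeta)\ \propto\ \prod_{\ell\in I}(\phi_\ell)_+^{(m-3)/2},\qquad\phi_\ell:=1+\sqrt{2/m}\,\eta_\ell-\xi_\ell^2/m.$$
This density depends neither on $a$ nor on $s$. Moreover,
$$a'_\ell-a_\ell=ms^2+\Delta_\ell(a,\zeta),\qquad\Delta(a,\zeta):=2s\sqrt a\,\xi+s^2\sqrt{2m}\,\eta.\tag{4}$$
In particular, the law of the new state depends only on the old state and on $r$. The map $\Delta(a,\cdot)$ is linear, and
$$|\Delta_\ell(a,\zeta)|=O\big(A_\ell\sqrt{\tau_\ell/m}\;|\zeta|\big).\tag{5}$$
For $|\zeta|=\tilde O(1)$ we also have
$$X_\ell=2s\sqrt{a_\ell}\,\xi_\ell/A_\ell+\tilde O(\tau_\ell/\sqrt m).\tag{6}$$

We need two properties of $\pi$. First, the second derivative of $-\ln\pi$ in direction $(\dot\xi,\dot\eta)$ equals
$$\frac{m-3}{m}\sum_\ell\Big(\frac{(\dot\eta_\ell-\sqrt{2/m}\,\xi_\ell\dot\xi_\ell)^2}{\phi_\ell^2}+\frac{\dot\xi_\ell^2}{\phi_\ell}\Big).$$
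The support is convex, and on it $\phi_\ell\le J$ and $\xi_\ell^2\le Jm$. Hence $\pi$ is $\Omega(1)$-strongly log-concave, with mode $0$.

Second, on the ball $|\zeta|\le2\ln m$ the logarithmic series gives
$$\ln\pi(\zeta)=\ln\pi(0)-|\zeta|^2/2+\sum_{i\ge1}m^{-i/2}Q_i(\zeta),\tag{7}$$
where $Q_i$ is a fixed polynomial of degree at most $i+2$. The first two derivatives of $\ln\pi$ are $\tilde O(1)$ on this ball. Together, the two properties give $\pi(0)=\Theta(1)$ and Gaussian tails. In particular, $|\zeta|\le\ln m$ w.v.h.p.

The next lemma is an Edgeworth expansion combined with moment matching. It is important that the number $6Dj$ in it does not depend on $J$.

**Lemma 4** *Let $J>6Dj$, and let $a,\tilde a\in(0,\infty)^I$ satisfy $\tilde a-a\in\mathcal N_{6Dj}$. For $\zeta\sim\pi$, the laws of $\Pi_j\Delta(a,\zeta)$ and $\Pi_j\Delta(\tilde a,\zeta)$ have total variation distance $O(m^{-D})$.*

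PROOF. We first show that the two vectors have the same moments up to order $6D$. By polarization, it suffices to consider $\langle p,\Delta\rangle$ for $p\in\mathcal P_j$. Up to an additive constant, this is
$$2\sum_\ell p_\ell\langle\boldsymbol y^{(\ell)},\boldsymbol z^{(\ell)}\rangle+\sum_\ell p_\ell|\boldsymbol z^{(\ell)}|^2.$$
By homogeneity, each mixed moment of these two sums is a multiple of its value for a standard Gaussian $\boldsymbol z$, with a factor independent of $a$. In the Gaussian case their joint moment generating function at $(\alpha,\alpha')$ is
$$\prod_\ell(1-2\alpha'p_\ell)^{-m/2}\exp\Big(\frac{\alpha^2}2\sum_\ell\frac{a_\ell p_\ell^2}{1-2\alpha'p_\ell}\Big).$$
Its derivatives of order at most $6D$ at the origin involve $a$ only through $\langle a,p^i\rangle$ with $2\le i\le6D$. Since $p^i\in\mathcal P_{6Dj}$, the moments agree.

Let $\gamma$ be the standard Gaussian density on $\mathcal E$. Exponentiate (7) and keep the terms up to order $m^{-D}$. The coefficient of $m^{-i/2}$ has degree at most $3i$. Using the tail bound outside the ball, we obtain a polynomial $q$ of degree at most $6D$ with
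$$\int(1+|\zeta|)^{6D}\,|\pi-q\gamma|\,\mathrm d\zeta=O(m^{-D}).\tag{8}$$

Under $\gamma$, the two vectors have the same non-singular covariance on $\mathcal P_j$, because $\langle a,p^2\rangle=\langle\tilde a,p^2\rangle$. After a common linear change of coordinates, both are therefore images of $\zeta$ under matrices with orthonormal rows. The images of $q\gamma$ have the form $q_1\gamma_j$ and $q_2\gamma_j$, where $\gamma_j$ is the standard Gaussian density on $\mathbb R^j$ and $q_1,q_2$ have degree at most $6D$.

By (8) and the first part, all moments of $(q_1-q_2)\gamma_j$ up to order $6D$ are $O(m^{-D})$. These moments define a norm on the fixed finite-dimensional space of such polynomials. Hence $\int|q_1-q_2|\gamma_j=O(m^{-D})$, and (8) completes the proof. □

To turn closeness of projections into closeness of whole steps, we use the following result of Khudiakova, Maas, and Pedrotti (2024, Proposition 1.1).

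**Proposition 5** *Let $\mu=\exp(-V)$ be a probability density on a Euclidean space, where $V-\alpha|\cdot|^2/2$ is convex with values in $\mathbb R\cup\{+\infty\}$ and $\alpha>0$. If $\psi$ is Lipschitz and $\exp(\psi)\mu$ is a probability density, then the $W_\infty$-distance between the two densities is at most $\operatorname{Lip}(\psi)/\alpha$.*

Thus the two laws can be coupled so that the points are almost surely at distance $O(\operatorname{Lip}(\psi)/\alpha)$. By measurable selection, all couplings below may be taken measurable in their parameters.

**Lemma 6** *Let $B\colon\mathcal E\to\mathcal E$ be the identity plus a polynomial map of degree at most two with coefficients $O(\rho)$, where $\rho\le m^{-1/4}$. Let $\zeta\sim\pi$.*

*(a) The laws of $B\zeta$ and $\zeta$ have total variation distance $\tilde O(\rho)+m^{-\omega(1)}$.*

*(b) Let $T$ be a linear map such that the laws of $TB\zeta$ and $T\zeta$ have total variation distance $O(m^{-D})$. Then there is a coupling of $\zeta,\zeta^\circ\sim\pi$ such that, except with probability $O(m^{-D})$,*
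$$T\zeta=TB\zeta^\circ\qquad\text{and}\qquad|\zeta-\zeta^\circ|+|\zeta-B\zeta^\circ|=\tilde O(\rho).$$

PROOF. Multiply $B-\mathrm{id}$ by a smooth cutoff which equals $1$ for $|\zeta|\le\ln m$ and $0$ for $|\zeta|\ge2\ln m$. W.v.h.p. this does not change $B\zeta$. Now $B-\mathrm{id}$ and its first two derivatives are $\tilde O(\rho)$, so $B$ is a diffeomorphism. The density of $B\zeta$ is $\exp(\psi)\pi$, where $\psi=0$ outside the larger ball, and inside it
$$\psi=\ln\pi\circ B^{-1}-\ln\pi+\ln\det\mathrm DB^{-1}.$$
The derivative bounds for $\ln\pi$ give $|\psi|+|\nabla\psi|=\tilde O(\rho)$. This proves (a).

For (b), couple $T\zeta$ and $TB\zeta^\circ$ maximally. Given a common value, both conditional laws live on the same affine subspace. That of $\zeta$ is $\Omega(1)$-strongly log-concave. That of $B\zeta^\circ$ is obtained from it by multiplying by $\exp(\psi)$ and normalizing. Couple the two by Proposition 5. □

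From now on $\tau:=\max_{\ell\in I}\tau_\ell$, and likewise $\tau_v$ for step $v$. For two steps with initial energies $a,\tilde a$ and final energies $a',\tilde a'$, define the *discrepancy*
$$U:=(\tilde a'-\tilde a)-(a'-a).$$
The symbols $A,\tau,X$ refer to the first step. Coupled steps always have the same length and the same outer component.

**Lemma 7** *In the setting of Lemma 4, suppose that $|\tilde a_\ell-a_\ell|\le e\,a_\ell$ for all $\ell\in I$, where $e\le m^{-1/4}$. There is a matrix $M=M(a,\tilde a,\sigma)$ with entries $O(e)$, and a coupling of the two steps, such that except with probability $O(m^{-D})$*
$$U\in\mathcal N_j,\qquad\frac{U_\ell}{A_\ell}=\sum_{i\in I}M_{\ell i}X_i+\tilde O\Big(\frac{e\,\tau}{\sqrt m}\Big),\qquad\frac{|U_\ell|}{A_\ell}=\tilde O\Big(e\sqrt{\frac{\tau_\ell}m}\Big).$$

PROOF. Let $T:=\Pi_j\Delta(a,\cdot)$.

*Long steps: $\tau>1/2$.* Put $B(\xi,\eta):=(\sqrt{\tilde a/a}\,\xi,\eta)$, so that $\Delta(a,B\zeta)=\Delta(\tilde a,\zeta)$. By Lemma 4, we may apply Lemma 6(b) with $\rho=e$. Use $\zeta$ for the first step and $\zeta^\circ$ for the second. Then $U=\Delta(a,B\zeta^\circ-\zeta)\in\mathcal N_j$, and (5) gives both estimates with $M=0$.

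*Short steps: $\tau\le1/2$.* Here $A_\ell\le2a_\ell$ and $s/\sqrt{a_\ell}=O(\sqrt{\tau/m})$. We first construct a rotation of $\xi$.

For $\theta\in[0,1]$ let $a(\theta):=a+\theta(\tilde a-a)$. Let $P=P(\theta)$ be the orthogonal projection onto $\mathcal P_j$ for the inner product $\langle x,x'\rangle_\theta:=\sum_\ell a_\ell(\theta)x_\ell x'_\ell$. The entries of $P$ are $O(1)$, however unequal the energies are. Indeed, by Cramer's rule and the Cauchy–Binet formula, a weighted least-squares fit is a convex combination of the interpolants on the $j$-element subsets of $I$ (cf. Ben-Tal and Teboulle, 1990). These finitely many interpolation operators depend only on $j$ and $J$.

Let $W$ be the diagonal matrix with diagonal $(\tilde a-a)/(2a(\theta))$, and solve
$$\dot x=(WP-PW-W)x,\qquad x(0)=\xi/\sqrt a.$$
Both $P$ and $W$ are self-adjoint for $\langle\cdot,\cdot\rangle_\theta$. Hence, for $p\in\mathcal P_j$,
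$$\frac{\mathrm d}{\mathrm d\theta}\langle x,x\rangle_\theta=2\langle x,(WP-PW)x\rangle_\theta=0,$$
$$\frac{\mathrm d}{\mathrm d\theta}\langle p,x\rangle_\theta=\langle p,WPx\rangle_\theta=\tfrac12\langle\tilde a-a,\ p\cdot Px\rangle=0,$$
where the last equality uses $p\cdot Px\in\mathcal P_{2j}$. Therefore $R\xi:=\sqrt{\tilde a}\,x(1)$ defines an orthogonal matrix $R$, and
$$Y(\xi):=2s\big(\sqrt{\tilde a}\,R\xi-\sqrt a\,\xi\big)=2s\big(\tilde a\,x(1)-a\,x(0)\big)\in\mathcal N_j.\tag{9}$$
The derivative of $\sqrt{a(\theta)}\,x$ has norm at most $2\|W\|\,|\xi|$, so $\|R-\mathrm{Id}\|=O(e)$. Since $P$ has bounded entries, $x(1)-x(0)$ is also a matrix with entries $O(e)$ times $x(0)$. These two facts give, respectively,
$$|Y_\ell(\xi)|=O\big(e\,s\sqrt{a_\ell}\,|\xi|\big),\qquad\frac{Y_\ell(\xi)}{A_\ell}=\sum_iM_{\ell i}\frac{2s\sqrt{a_i}\,\xi_i}{A_i},\tag{10}$$
where $M$ has entries $O(e)$ and does not depend on $s$.

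It remains to correct the quadratic effect of the rotation. Put $\Xi:=(R\xi)^2-\xi^2$ and
$$\Theta(\xi,\eta):=\big(R\xi,\ \eta+\Xi/\sqrt{2m}\big),\qquad B(\xi,\eta):=\big(\xi+s\,\Xi/(2\sqrt a),\ \eta\big).$$
The coordinates of $\Xi$ sum to zero, so $\Theta$ maps $\mathcal E$ to itself. It preserves volume and every $\phi_\ell$, and hence it preserves $\pi$. By (4),
$$\Delta(\tilde a,\Theta\zeta)=\Delta(a,B\zeta)+Y(\xi).\tag{11}$$
By (9), (11) and Lemma 4, we may apply Lemma 6(b) with $\rho=e\sqrt{\tau/m}$. Use $\zeta$ for the first step and $\Theta\zeta^\circ$ for the second. Then
$$U=\Delta(a,B\zeta^\circ-\zeta)+Y(\xi^\circ-\xi)+Y(\xi)\ \in\ \mathcal N_j.\tag{12}$$
By (5) and (10), the first two terms are $\tilde O(A_\ell\sqrt{\tau_\ell/m}\,\rho)$ in coordinate $\ell$. Applying (10) and (6) to the third term gives the two estimates. □

Define $c_0,\dots,c_{J-1}$ by
$$\sum_{i=0}^{J-1}c_ix^i=\prod_{i=1}^{J-1}(x-2^{-i}).\tag{13}$$
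Listing $I$ in increasing order, we regard $c$ as a vector in $\mathbb R^I$. By (13), it spans $\mathcal N_{J-1}$. Put $Z:=\langle c,X\rangle$. We can almost reverse the sign of $Z$ while changing the new energies only within $\mathcal N_{J-1}$.

**Lemma 8** *Two steps from the same point can be coupled so that, except with probability $O(m^{-D})$,*
$$U\in\mathcal N_{J-1},\qquad|U_\ell|=\tilde O(A_\ell/\sqrt m),\qquad Z+\tilde Z=\tilde O(\tau/\sqrt m).$$

PROOF. If $\tau>1/2$, which includes the case of a vanishing energy, take identical steps and use (2).

Otherwise let $R$ be the reflection in the hyperplane orthogonal to $\nu:=c/\sqrt a$. With $\tilde a=a$, the vector $Y(\xi)=2s\sqrt a\,(R\xi-\xi)$ is a multiple of $c$. Define $\Theta$ and $B$ as above, and take $j=J-1$. By (11), $TB\zeta$ and $T\zeta$ have the same law. Lemma 6(b) with $\rho=\sqrt{\tau/m}$ yields (12), which gives the first two claims.

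By (6) and $a_\ell/A_\ell=1-\tau_\ell$, we have $Z=2s\langle\nu,\xi\rangle+\tilde O(\tau/\sqrt m)$. Likewise $\tilde Z=-2s\langle\nu,\xi^\circ\rangle+\tilde O(\tau/\sqrt m)$. Finally, $s|\nu|\,|\xi-\xi^\circ|=\tilde O(\tau/m)$. □

### Coupling Whole Runs

The *transcript* of a run is the sequence $f(\boldsymbol y_1),\dots,f(\boldsymbol y_t)$. We now show that, in frozen blocks, mirroring a step leaves the entire transcript unchanged. The difference between the two runs is split into layers. Each layer feeds the next one, which satisfies fewer linear constraints but is much smaller.

**Lemma 9** *For every $D$ there is a constant $J$ with the following property. Suppose that $\mathsf F(t,k)$ holds, let $I\subseteq\{k,\dots,L\}$ be a window of size $J$, and let $v\le t$. Given $\mathcal F_{v-1}$, two continuations of the run can be coupled so that, except with probability $O(m^{-D})$, their transcripts agree and $Z_v+\tilde Z_v=\tilde O(\tau_v/\sqrt m)$.*

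PROOF. Put $D':=D+C+1$ and $N:=\lceil2D'/\varepsilon_1\rceil$, and define
$$j_N:=1,\qquad j_d:=6D'j_{d+1}\ \ (0\le d<N),\qquad J:=j_0+1,\qquad e_d:=m^{-1/3}\delta^{d/2}.$$
The preceding lemmas are used with $D'$ in place of $D$.

*The invariant.* For the second run it suffices to generate the states. Corresponding points of the two runs will have equal outer components, and their energies will satisfy
$$\tilde a=a+b^0+\dots+b^N,\qquad b^d\in\mathcal N_{j_d},\qquad|b^d_\ell|\le e_d\,a_\ell.\tag{14}$$
All these subspaces lie in $\mathcal N_1$. As long as (14) holds, the two runs therefore see equal values and choose equal parents and lengths.

If (14) fails, or if an exceptional event of one of the couplings occurs, we abandon the construction after that step and continue the runs independently. Each step will have the correct conditional law in each run, so both runs have the correct law.

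*The construction.* At step $v$ use Lemma 8. Set $b^0:=U$ and $b^d:=0$ for $d\ge1$. At later steps that do not descend from $v$, use identical steps and set all layers to zero.

Now let $w$ be a proper descendant of $v$, and let $a,b^0,\dots,b^N$ belong to its parent. Put
$$a^{[d]}:=a+b^0+\dots+b^{d-1}\qquad(0\le d\le N+1).$$
For $d<N$, couple a step from $a^{[d]}$ with a step from $a^{[d+1]}$ by Lemma 7, with $j=j_{d+1}$ and $e=2e_d$. Call the discrepancy $U^d_w\in\mathcal N_{j_{d+1}}$.

The steps from $a^{[N]}$ and $a^{[N+1]}$ can be coupled with discrepancy zero, except with probability $\tilde O(e_N)=O(m^{-D'})$. This is Lemma 6(a) for the map that multiplies $\xi$ by $\sqrt{a^{[N+1]}/a^{[N]}}$.

Draw the step of the first run. Then draw the other steps successively from the conditional laws given by these couplings, and use the last one for the second run. The new point inherits $b^0$, and its layer $d+1$ is $b^{d+1}+U_w^d$. This preserves the first two conditions in (14). The exceptional events of all couplings have total probability $O(tm^{-D'})=O(m^{-D})$.

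*The size of the layers.* It remains to verify the third condition in (14). The filtration generated by $\mathcal F_{v-1}$ and the construction is allowed for the first run. Hence $\mathsf F(t,k)$ and Lemma 2 apply to that run.

The intermediate steps satisfy $A^{[d+1]}X^{[d+1]}=A^{[d]}X^{[d]}+U^d$, and $a^{[d]}_\ell=(1+o(1))a_\ell$. By induction on $d$, Lemma 7 therefore gives, for each proper descendant $u$ of $v$,
$$U^d_{u,\ell}=e_dA_{u,\ell}\Big(\sum_{i\in I}\chi_{u,i}X_{u,i}+\tilde O(\tau_u/\sqrt m)\Big),\qquad|U^d_{u,\ell}|=\tilde O\big(e_d\,\sigma_u\sqrt{A_{u,\ell}}\big).\tag{15}$$
Here $A,\tau,X$ belong to the first run. The coefficients $\chi_{u,i}$, which also depend on $d$ and $\ell$, are determined before step $u$ and are bounded by a constant $G$.

For each $d,\ell,i$, each step $u_0\le t$, and each power of two $1\le Q\le4t^2$, define a weight sequence as follows. With $\beta$ the class of $u_0$, put
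$$h_u:=\frac{\chi_{u,i}A_{u,\ell}}{GQ\beta}$$
if $u\ge u_0$ is a proper descendant of $v$ of class $\beta$, if $A_{u,\ell}\le Q\beta$, and if the construction was not abandoned before $u$. Otherwise put $h_u:=0$. There are polynomially many such sequences. So w.v.h.p. all of them satisfy the bound of Definition 1, and (2) and the conclusions of Lemma 2 hold. Assume these events.

Suppose that the construction reaches a step $w$, equal to $v$ or descending from it, and that no exceptional event occurs there. Fix $\ell\in I$ and put $\alpha:=a_\ell(\boldsymbol y_w)$. By (2) and Lemma 2(a), $A_{u,\ell}\le2\alpha$ for all steps $u$ on the path from $v$ to $w$. In particular, $|b^0_\ell|=\tilde O(\alpha/\sqrt m)\le e_0\alpha$.

The entry $b^{d+1}_\ell$ at $w$ is the sum of $U^d_{u,\ell}$ over the steps $u\neq v$ of this path. By the second estimate in (15), the classes below $\alpha/t^2$ contribute $\tilde O(e_d\alpha/\sqrt m)$ in total. The other classes lie in $[\alpha/t^2,2\alpha]$, so there are $O(\ln m)$ of them.

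For such a class $\beta$, let $u_0$ be its first step, and choose $Q$ with $Q\beta\in[2\alpha,4\alpha)$. The corresponding weight sequences show that the linear terms in (15) contribute $O(e_d\alpha\delta)$. By Lemma 2(b), the remainders contribute $\tilde O(e_d\alpha/\sqrt m)$. Altogether, for large $m$,
$$|b^{d+1}_\ell|=\tilde O(e_d\,\delta\,\alpha)\le e_{d+1}\,\alpha.$$
Thus (14) holds at $w$. The construction is therefore abandoned with probability $O(m^{-D})$. □

Since the transcript hides the sign of $Z_v$, selection cannot make these quantities add up.

**Lemma 10** *For every $D$ there is a constant $J$ with the following property. Suppose that $\mathsf F(t,k)$ holds, let $I\subseteq\{k,\dots,L\}$ be a window of size $J$, and let $(h_v)$ be a weight sequence. Except with probability $O(m^{-D})$, all paths $\Gamma$ within the first $t$ steps satisfy*
$$\Big|\sum_{v\in\Gamma}h_vZ_v\Big|=\tilde O(m^{-1/2}).$$

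PROOF. Take $J$ from Lemma 9 for $D'':=D+C+2$. Let $\Lambda$ be a sufficiently large power of $\ln m$, and put $\bar Z_v:=Z_v\mathbf 1\{|Z_v|\le\Lambda\sqrt{\tau_v/m}\}$. By (2), $\bar Z_v=Z_v$ w.v.h.p.

Let $\mathcal G_v$ be generated by $\mathcal F_v$ and the *entire* transcript. Put
$$\mu_v:=\mathsf E[\bar Z_v\mid\mathcal G_{v-1}],\qquad\Phi_v:=\operatorname{sign}(\mu_v)\,\mathbf 1\{|\mu_v|>\Lambda\tau_v/\sqrt m\}.$$
The variable $\Phi_v$ is determined by $\mathcal F_{v-1}$ and the transcript. So it has the same value in both runs of Lemma 9 when the coupling succeeds. Adding the expectations of $\Phi_v\bar Z_v$ in the two runs gives
$$2\,\mathsf E|\Phi_v\mu_v|=2\,\mathsf E[\Phi_v\bar Z_v]\le\mathsf E\big[|\Phi_v|\,\Lambda\tau_v/\sqrt m\big]+O(m^{-D''})\le\mathsf E|\Phi_v\mu_v|+O(m^{-D''}).$$
By Markov's inequality, $\sum_{v\le t}|\Phi_v\mu_v|\le m^{-1/2}$ except with probability $O(m^{-D})$. By Lemma 2(b), w.v.h.p. every path satisfies $\sum_{v\in\Gamma}|h_v|\tau_v=O(\ln m)$. On these events, $\sum_{v\in\Gamma}|h_v\mu_v|=\tilde O(m^{-1/2})$.

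Now fix two step numbers, and let $\Gamma$ be the path from the first to the second, or empty if there is none. The seed and the transcript determine $\Gamma$, so it is $\mathcal G_0$-measurable. Hence the terms $\mathbf 1\{v\in\Gamma\}h_v(\bar Z_v-\mu_v)$ are martingale differences for $(\mathcal G_v)$. They have the predictable bounds $2\Lambda\mathbf 1\{v\in\Gamma\}|h_v|\sqrt{\tau_v/m}$, whose squares sum to $\tilde O(1/m)$ w.v.h.p. By Azuma's inequality with predictable bounds, their sum is $\tilde O(m^{-1/2})$ w.v.h.p. A union bound over the $t^2$ pairs completes the proof. □

### From One Time Scale to the Next

**Lemma 11** *Let $g\ge0$ be an integer with $2^g\le m^{1/4}$, and let $K:=\max\{1,\lfloor2^g\delta\rfloor\}$. Then $\mathsf F(t,k)$ implies $\mathsf F(Kt,k+g)$.*

PROOF. The case $K=1$ is trivial, so assume $2^g\ge m^{\varepsilon_1}$. Fix $D$, and take $J$ from Lemma 10 for $D+1$. For large $m$ we have $g\ge J$. Let $k+g\le\ell\le L$.

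For a weight sequence and a path $\Gamma$ within the first $t$ steps, put $S_i:=\sum_{v\in\Gamma}h_vX_{v,i}$. Apply $\mathsf F(t,k)$, and apply Lemma 10 to the $O(\ln m)$ windows in $\{k,\dots,\ell\}$. Except with probability $\tilde O(m^{-D-1})$, all paths satisfy
$$|S_k|,\dots,|S_{k+J-2}|\le\delta,\qquad\sum_{i=0}^{J-1}c_iS_{k'+i}=\tilde O(m^{-1/2})\quad(k\le k'\le\ell-J+1).$$
This is a linear recurrence with a small right-hand side. By (13), its characteristic roots are $\frac12,\frac14,\dots,2^{-(J-1)}$, and they are simple. The effect of an initial value, or of one right-hand side, thus decays as $O(2^{-i})$ over $i$ indices. Therefore
$$|S_\ell|=O(2^{-g}\delta)+\tilde O(m^{-1/2}).\tag{16}$$

Divide the first $Kt$ steps into $K$ periods of length $t$. By the restart property, (16) applies in each period. Step numbers increase along a path, so every path splits into at most $K$ subpaths, one per period. Its weighted sum is therefore at most
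$$K\big(O(2^{-g}\delta)+\tilde O(m^{-1/2})\big)=O(\delta^2)+\tilde O(\delta m^{-1/4})\le\delta$$
for large $m$. The failure probability is $\tilde O(Km^{-D-1})\le m^{-D}$, and $D$ was arbitrary. □

Now let $\varepsilon>0$ be given. Put $N':=5C$, and choose $\varepsilon_1:=\min\{1/8,\varepsilon/(N'+4)\}$. Write $L=g_1+\dots+g_{N'}$ with integers $0\le g_i\le\lceil L/N'\rceil$. Then $2^{g_i}\le2m^{1/5}\le m^{1/4}$ for large $m$.

Start from Corollary 3 and apply Lemma 11 with $g_1,\dots,g_{N'}$ in turn. The $i$th application multiplies the horizon by a factor between $2^{g_i}\delta/2$ and $2^{g_i}$. All horizons thus stay at most $m^{C+1}$, and we arrive at $\mathsf F(t,L)$ with
$$t=\Omega\big(m^{1-(N'+3)\varepsilon_1}\,2^L\big),$$
which exceeds $m^{1-\varepsilon}2^L$ for large $m$. Every sample is the end of a path that starts at an initial point. So Lemma 2(a) gives the main result.

**Theorem 12** *Let $C,\varepsilon>0$ be constants, and let $f$ be a ladder function with $2^L\le m^C$. Let any value-based isotropic method run on $f$ from any initial points. With probability $1-m^{-\omega(1)}$, each of the first $m^{1-\varepsilon}2^L$ samples $\boldsymbol y$ satisfies*
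$$|\boldsymbol y^{(L)}|\ge(1-o(1))\,|\boldsymbol x^{(L)}|,$$
*where $\boldsymbol x$ is the initial point from which $\boldsymbol y$ descends.*

**Corollary 13** *Let $C,\varepsilon>0$ be constants, let $1\le\kappa\le n^C$, and let $b\le n^C$ be a positive integer. Let $f$ be the ladder quadratic with $L=\lfloor\log_2\kappa\rfloor$ and $m=\lfloor n/(L+1)\rfloor$. Suppose that $|\boldsymbol x^{(L)}|\ge d_0>0$ for every initial point $\boldsymbol x$. Then, with probability $1-n^{-\omega(1)}$, any value-based isotropic method needs more than*
$$b\cdot n^{1-\varepsilon}\kappa$$
*samples to generate a point within distance $d_0/2^b$ of the optimum.*

PROOF. We may assume $\varepsilon<1$. We have $m=\Omega(n/\ln n)$ and $\kappa/2<2^L\le m^{2C}$ for large $n$. Hence Theorem 12 with $2C$ and $\varepsilon/2$ covers $\lceil n^{1-\varepsilon}\kappa\rceil$ steps. By the restart property, it applies to each of $b$ consecutive periods of this length. In each period, the minimum of $|\boldsymbol y^{(L)}|$ over all existing points shrinks by a factor less than two. Finally, $|\boldsymbol y|\ge|\boldsymbol y^{(L)}|$. □

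For a start in $V_L$, the number $d_0$ can be taken as the initial approximation error. For a start $\boldsymbol x$ in a uniformly random direction from the optimum, we can take $d_0=\Omega(|\boldsymbol x|/\sqrt{\ln n})$ w.v.h.p. In that case only the first $O(\ln\ln n)$ halvings escape the bound.

## 4. Discussion and Conclusion

Corollary 13 is tight up to a factor $n^{o(1)}$. This follows from the step-length sweep of Golovin et al. (2020), whose analysis is short for quadratics. Let $f(\boldsymbol x)=(\boldsymbol x-\boldsymbol x^*)^\top H(\boldsymbol x-\boldsymbol x^*)$, where $H$ has its spectrum in $[1/\kappa,1]$, and let $d_0$ bound the initial error. In each round, try the lengths $d_02^{-i}$ for $0\le i\le O(\ln(n\kappa))$ and keep the best point.

While $f>d_0^2/(4\kappa)$, one of these lengths lies between $|\nabla f|/(8\sqrt n)$ and $|\nabla f|/(4\sqrt n)$. With probability $\Omega(1)$, its direction satisfies $\langle\nabla f,\boldsymbol u\rangle\le-|\nabla f|/(2\sqrt n)$. The value then drops by at least $|\nabla f|^2/(32n)\ge f/(8n\kappa)$. So $O(n\kappa\ln^2(n\kappa))$ samples reach $f\le d_0^2/(4\kappa)$, and hence error at most $d_0/2$, with probability $1-\exp(-\Omega(n))$. For polynomial $\kappa$, this simple elitist method is therefore nearly optimal in the worst case among all value-based isotropic methods.

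Our class is wider than that of Jägersküpper (2007) with respect to step lengths and populations. It is narrower in one respect, because his selection rules may read the coordinates of the samples. This restriction cannot be dropped. A method that reads coordinates almost surely determines a quadratic from $O(n^2)$ Gaussian samples by interpolation. It can then select by distance from the computed optimum, and it needs $O(n^2+bn)$ samples in total, whatever $\kappa$ is. For $\kappa=n^C$ with large $C$, the gap between the two models is an arbitrarily large power of $n$.

A method that beats $n\kappa$ by a polynomial factor on these functions must thus use more than isotropic steps and their values. Covariance matrix adaptation, recombination and momentum all do so. No refinement of value-based selection or step-length control can replace them.

The proof has limits. Its constants grow quickly with $C$ and $1/\varepsilon$, so the result is asymptotic. Its failure probability is superpolynomially rather than exponentially small. It also uses eigenvalues of high multiplicity. We leave open whether the same bound holds for the usual ellipsoid function with simple eigenvalues, and how far beyond polynomial condition numbers it persists.
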